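# Sharp Worst-Case Convergence Curves for MIQP-Based Economic Dispatch with Valve-Point Effects and Inexact Solves

Claude

*Autonomous unpublished manuscript*

***Abstract*—The APQUA algorithm of Absil, Sluysmans, and Stevens solves economic dispatch with valve-point effects (VPE) through a sequence of mixed-integer quadratic programs (MIQPs), each solved within a gap $\gamma$. Its surrogate error $\delta^m$ is known to tend to zero for every $\gamma$. We determine how slowly this can happen, in the worst case over Lipschitz piecewise-concave VPE terms and over the solver outputs that the gap permits. Every run satisfies $\delta^m\le O(1/m^2)+h_m+c_m$, with $\sum_m\sqrt{h_m}=O(1)$ and $\sum_m c_m=O(\min\{\sqrt\gamma,1\})$. Conversely, every sequence of this form bounds $\delta^m$ from below, at all iterations, in some run with four units. The two statements match up to a factor that depends only on the number of units. For small tolerances, reaching $\delta^m<\delta_{\rm tol}$ takes $\Theta(\sqrt{\gamma+\delta_{\rm tol}}/\delta_{\rm tol})$ iterations in the worst case. The cost of the current iterate can converge arbitrarily slowly, even with exact solves. For rectified-sine VPE terms and fixed $\gamma>0$, the worst-case count is $\Theta(1/\delta_{\rm tol})$ on every instance with more than one feasible point.**

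***Index Terms*—economic dispatch, global optimization, inexact solves, iteration complexity, valve-point effect.**

## I. Introduction

The economic load dispatch problem (ELDP) asks for the cheapest way to share a demand among generating units. The valve-point effect (VPE) adds a piecewise-concave ripple to each cost curve. Absil, Sluysmans, and Stevens [1], building on [2], solve this problem globally by Adaptive Piecewise-Quadratic Under-Approximation (APQUA). The method interpolates the ripples at a set of knots, solves the resulting MIQP within a gap $\gamma$, and adds the returned point to the knots. They prove that the surrogate error $\delta^m$ at the $m$th point tends to zero, whatever the gap [1, Theorem 2].

Related refinement schemes appear in [3], [4], and APQUA has been extended to network constraints and losses [5], [6]. We know of no published sharp rate for these methods. The proof in [1], read quantitatively, is a packing argument that allows order $\delta_{\rm tol}^{-(n-1)}$ iterations with $n$ units.

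Sharper results exist in neighboring settings. Well-placed knots approximate a concave function with error $O(1/m^2)$ [7], but APQUA takes its knots from the solver. Piyavskii-type methods admit iteration bounds, also with inexact subproblems [8], and their cumulative error is bounded for smooth univariate functions [9]. Those methods build their surrogates from a known regularity constant.

In this paper, we bound the whole sequence $(\delta^m)$ and show that the bound is attained. The question is inspired by the description of the possible convergence curves of GMRES in [10]. The results are the following.

(i) The sequence $(\delta^m)$ is summable. It is bounded by a term of order $1/m^2$, plus a term with summable square roots, plus a term whose sum is $O(\sqrt\gamma)$ (Theorem 3).

(ii) Every such three-term sequence, however irregular, is a lower bound for some run with four units (Theorem 7). Thus (i) is the best possible pointwise strengthening of [1, Theorem 2], up to a factor depending only on $n$.

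(iii) For small tolerances, the worst-case number of iterations has order $\Lambda\sqrt{\gamma+\delta_{\rm tol}}/\delta_{\rm tol}$, with absolute constants. Here $\Lambda$ measures the size of the ripples (Corollary 8).

(iv) The convergence of the cost in [1, Corollary 3] admits no rate, even with two units and exact solves (Corollary 9).

The three terms correspond to three behaviors. APQUA may bisect a nearly flat valley. It may return a poor point that the surrogate has rated as almost optimal for a long time. If $\gamma>0$, it may also advance across a long interval in very short steps.

Section II states the problem. Section III proves the upper bound, and Section IV gives the matching constructions within the VPE class of [1]. Section V treats the rectified sine, and Section VI concludes.

## II. Problem Statement

We consider the static lossless ELDP
$$
\min_p\ f(p)=\sum_{i=1}^n \big(q_i(p_i)+v_i(p_i)\big)\quad\text{s.t.}\quad \sum_{i=1}^n p_i=p_D,\quad p_i^{\min}\le p_i\le p_i^{\max},
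$$
assumed feasible, with optimal value $\check f$. Each $q_i$ is a convex polynomial of degree at most two. Each VPE term $v_i$ is Lipschitz continuous. It is concave on each of finitely many intervals, called *pieces*, that cover the range of the unit. The endpoints of the pieces are the *kink points*.

Each unit starts with a finite set of knots that includes its kink points. A *cell* is an interval between consecutive knots. At iteration $m=1,2,\dots$, let $s_i^m$ be the linear spline that interpolates $v_i$ at the current knots. Let $g^m=\sum_i(q_i+s_i^m)$, and let $\check g^m$ be its minimum over the feasible set. The solver returns a feasible $p^m$ with
$$
g^m(p^m)\le \check g^m+\gamma, \tag{1}
$$
and $p_i^m$ becomes a knot of unit $i$. By concavity, $s_i^m\le s_i^{m+1}\le v_i$.

Any infinite sequence obtained in this way is a *$\gamma$-run*, and a $0$-run is *exact*. Variable gaps bounded by $\gamma$ are included. The *surrogate error* is
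$$
\delta^m=f(p^m)-g^m(p^m)=\sum_i\delta_i^m,\qquad \delta_i^m=(v_i-s_i^m)(p_i^m).
$$
APQUA stops when $\delta^m<\delta_{\rm tol}$. By (1) and $\check g^m\le\check f$, the *cost error* satisfies
$$
f(p^m)-\check f\le\delta^m+\gamma. \tag{2}
$$

For a concave Lipschitz function $v$ on $I=[a,b]$, define
$$
\mu(I)=v'(a^+)-v'(b^-),\qquad w(I)=\sqrt{(b-a)\,\mu(I)}.
$$
For nonoverlapping intervals $I_k\subseteq I$, the Cauchy–Schwarz inequality gives
$$
\sum_k w(I_k)\le\Big(\mu(I)\sum_k|I_k|\Big)^{1/2}\le w(I). \tag{3}
$$
Let $\Lambda$ be the sum of $w(I)$ over all pieces of all units. For the rectified sine $v_i(p_i)=d_i|\sin(e_i(p_i-p_i^{\min}))|$ of [11], each arch contributes $\sqrt{2\pi d_i}$ to $\Lambda$.

## III. Upper Bound

### A. Inserting Knots in One Interval

Let $v$ be concave and Lipschitz on $I=[a,b]$. Write $\sigma(x,y)$ for the slope of its chord between $x$ and $y$. The height of $v$ above its chord over $I$ is
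$$
E_I(x)=\frac{(x-a)(b-x)}{b-a}\big(\sigma(a,x)-\sigma(x,b)\big)\le \frac{w(I)^2}{4}. \tag{4}
$$
Starting from the knots $a$ and $b$, insert points of $I$ in any order. The *jump* of an insertion at $x$ is the amount by which the interpolant rises at $x$.

**Lemma 1.** *The jumps sum to at most $w(I)^2$. For every $\tau\ge0$, the jumps at points with $E_I(x)\le\tau$ sum to at most $4w(I)\sqrt\tau$.*

*Proof.* Define the potential
$$
\Phi([a,b])=\int_a^b\big(\sigma(a,y)-\sigma(y,b)\big)\,dy\ \in[0,w(I)^2].
$$
Let $a<x<b$, and let $\xi$ be a supergradient of $v$ at $x$. For $y<x$,
$$
\sigma(y,x)-\sigma(y,b)=\frac{b-x}{b-y}\big(\sigma(y,x)-\sigma(x,b)\big)\ge\frac{b-x}{b-a}\big(\xi-\sigma(x,b)\big).
$$
Similarly, for $y>x$,
$$
\sigma(a,y)-\sigma(x,y)\ge\frac{x-a}{b-a}\big(\sigma(a,x)-\xi\big).
$$
Integrating over $(a,x)$ and $(x,b)$, respectively, and adding yields
$$
\Phi([a,b])-\Phi([a,x])-\Phi([x,b])\ge E_I(x).
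$$
The same inequality holds in every later cell. Hence the jumps sum to at most $\Phi(I)$, which proves the first claim.

For the second claim, omit the insertions with $E_I(x)>\tau$. This can only increase the remaining jumps. These jumps are then unchanged if $v$ is replaced by the concave function $\tilde v=\min\{E_I,\tau\}$. Since $\tilde v(y)\le\mu(I)\min\{y-a,b-y\}$, the potential of $\tilde v$ is
$$
\int_a^b\Big(\frac{\tilde v(y)}{y-a}+\frac{\tilde v(y)}{b-y}\Big)dy\le2\int_0^{b-a}\min\Big\{\frac\tau y,\mu(I)\Big\}dy\le2\int_0^{b-a}\sqrt{\frac{\tau\mu(I)}{y}}\,dy.
$$
The last expression equals $4w(I)\sqrt\tau$. ☐

### B. Spikes

Fix a $\gamma$-run and put $\eta_m=\check f-\check g^m+\gamma$. This sequence is nonnegative and nonincreasing, and (1) gives
$$
\delta^m\ge\eta_m-2\gamma. \tag{5}
$$
Later iterates can only lie where the surrogate has risen little. Indeed, for $l\ge m$ and every $i$,
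$$
(s_i^l-s_i^m)(p_i^l)\le g^l(p^l)-g^m(p^l)\le(\check f+\gamma)-\check g^m=\eta_m. \tag{6}
$$

Call $(i,m)$ a *spike* if $\delta_i^m>4\eta_m$. Write $\delta^m=h_m+\rho_m$, where $h_m$ is the sum of the $\delta_i^m$ over the spikes of iteration $m$.

**Lemma 2.** *We have $\sum_m\sqrt{h_m}\le2\Lambda$. For every $m$, we have $\sum_{l\ge m}\rho_l\le9\Lambda\sqrt{\eta_m}$.*

*Proof.* If $l\ge m$ and $(i,l)$ is not a spike, then (6) gives
$$
(v_i-s_i^m)(p_i^l)\le\delta_i^l+\eta_m\le5\eta_m.
$$
Apply Lemma 1 with $\tau=5\eta_m$ to every cell present at iteration $m$, and sum using (3). Since $4\sqrt5<9$, the second claim follows.

For the first claim, consider a spike $(i,m)$ that splits the cell $I=[a,b]$ at $x$. The function $s_i^{m+1}-s_i^m$ is a tent over $I$ with apex at $x$ and height greater than $4\eta_m$. By (6), every later knot in $I$ lies in
$$
Z^-=\Big[a,\ a+\frac{x-a}4\Big]\quad\text{or}\quad Z^+=\Big[b-\frac{b-x}4,\ b\Big].
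$$

A later cell in $[a,x]$ is therefore contained in $Z^-$ unless its right endpoint is $x$. At most one spike occurs in a cell with right endpoint $x$. To see this, suppose that one occurs at $x'$. Any subsequent knot in $(x',x)$ would have to lie both in $Z^-$ and in the last quarter of $[x',x]$, and these sets are disjoint. The same argument applies to $[x,b]$. Thus all later spikes in $I$ have their cells in $Z^-$ or $Z^+$, with at most one exception on each side of $x$.

Now truncate the run, fix $i$, and let $J$ be an interval within a piece. Let $S(J)$ be the sum of $\sqrt{\delta_i^m}$ over the spikes whose cells lie in $J$. We prove $S(J)\le2w(J)$ by induction on the number of these spikes. The claim is trivial when there are none.

The cells of the spikes are distinct, and any two are nested or nonoverlapping. Let $I$ be a maximal one in $J$. By (4), its own spike contributes at most $w(I)/2$. By (3) and (4), its two exceptions together contribute at most $w(I)/2$. By induction and (3), the remaining spikes in $I$ contribute at most
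$$
2w(Z^-)+2w(Z^+)\le2\sqrt{\mu(I)|I|/4}=w(I).
$$
Hence $S(I)\le2w(I)$, and summing over the maximal cells gives $S(J)\le2w(J)$. Finally, sum over pieces and units, use the subadditivity of the square root, and remove the truncation. ☐

### C. The Three-Term Bound

**Theorem 3.** *Every $\gamma$-run satisfies $\sum_m\delta^m\le\Lambda^2$. Moreover, there are nonnegative sequences $(h_m)$ and $(c_m)$ such that*
$$
\delta^m\le n\Big(\frac{304\Lambda}{m}\Big)^2+h_m+c_m,\qquad \sum_m\sqrt{h_m}\le2\Lambda,\qquad \sum_mc_m\le\min\{18\Lambda\sqrt\gamma,\ \Lambda^2\}.
$$

*Proof.* The first claim follows from Lemma 1, applied to the initial cells, and from (3).

Let $\eta>0$ satisfy $\eta\ge4\gamma$. If $\eta\le\eta_l<4\eta$, then $\delta^l\ge\eta/2$ by (5), so $\rho_l\ge\eta/4$ or $h_l\ge\eta/4$. Lemma 2, applied from the first such index, bounds the number of these indices by $(72+4)\Lambda/\sqrt\eta$. Summing over the levels $\eta,4\eta,16\eta,\dots$ gives
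$$
\#\{l:\eta_l\ge\eta\}\le152\Lambda/\sqrt\eta. \tag{7}
$$

If $\eta_m>4\gamma$, then (7) with $\eta=\eta_m$ gives $\eta_m\le(152\Lambda/m)^2$. Hence $\rho_m\le4n\eta_m\le n(304\Lambda/m)^2$, and we put $c_m=0$. For all other $m$, put $c_m=\rho_m$. Then $\sum_m c_m\le9\Lambda\sqrt{4\gamma}$ by Lemma 2, and $\sum_m c_m\le\sum_m\delta^m\le\Lambda^2$. ☐

The proof does not use the form of the balance constraint. It holds for any nonempty compact feasible set within the capacity limits, provided that the surrogate problems use the same set.

## IV. Matching Constructions

### A. Scalar Problems

A *scalar problem* is the minimization of $F(x)=x^2+v(x)$ over $[0,L]$, where $v$ is concave with slopes in $[-2L,0]$. Its single piece has $w\le\sqrt2L$. We start from the knots $0,L/2,L$. These are the kink points and their midpoint, as in the implementation of [1].

Given $k$ scalar problems, add a unit with zero cost and range $[0,kL]$, and set $p_D=kL$. In the resulting ELDP, the first $k$ outputs can be chosen independently. Runs of the scalar problems therefore combine into a run of the ELDP, and their gaps, surrogate errors, and cost errors add. A common linear term can be added to make all costs increasing without affecting the run.

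We construct $F$ by prescribing its values at the knots. On a cell $[a,b]$ with end values $A,B\ge0$, the surrogate is $(x-z)^2-t$, where
$$
z=\frac{a+b}2+\frac{A-B}{2(b-a)},\qquad t=(z-a)^2-A.
$$
Call $z$ the *vertex* and $t$ the *depth* of the cell. The cell is *regular* if $z\in[a,b]$, or equivalently if $|A-B|\le(b-a)^2$. A regular cell satisfies
$$
b-a=\sqrt{A+t}+\sqrt{B+t}, \tag{8}
$$
so its depth is positive exactly when $b-a>\sqrt A+\sqrt B$.

To *split* a regular cell of positive depth is to insert its vertex and prescribe a value $F(z)=H$ with
$$
0\le H\le t+2\min\{A,B\}. \tag{9}
$$
Both children are regular, since $(z-a)^2=A+t\ge|A-H|$ and likewise on the right. If $H\ge t$, neither child has positive depth, since $z-a\le\sqrt A+\sqrt H$ and likewise on the right.

**Lemma 4.** *Prescribe the value $0$ at $0,L/2,L$. Suppose that, for each $m\ge1$, a deepest cell has depth $t_m>0$ and is split with a value $H_m$ satisfying (9). Then the vertices form an exact run of a scalar problem, with cost errors $H_m$ and surrogate errors $H_m+t_m$.*

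*Proof.* The spline $s^m=g^m-x^2$ has slope $-2z$ on a cell with vertex $z$. By regularity, it is concave with slopes in $[-2L,0]$. It vanishes at $0$, and it increases with $m$ because $H_m>-t_m$. Its limit $v$ defines a scalar problem that takes all the prescribed values. The vertex of a deepest cell minimizes $g^m$, so the run is exact.

The depths $t_m$ are nonincreasing, and the $m$th vertex is at distance at least $\sqrt{t_m}$ from all earlier knots. Hence
$$
t_m\le(L/m)^2. \tag{10}
$$
Since $F\ge g^m\ge-t_m$ for every $m$, we have $\min F=F(0)=0$. ☐

### B. Errors at Prescribed Iterations

Values below the current depth can be prescribed directly. A larger value needs a cell whose two end values have been raised in advance. We prepare such cells as follows.

Choose nonoverlapping dyadic subintervals of $[0,L/2]$, called *traps*, and give each a parameter $\tau\in(0,1/4]$. Starting from the two initial cells, split with the value $0$, which bisects, until a trap is reached. Within a trap, follow Table I.

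**TABLE I.** Splits in a trap of length $32u$. Positions are measured from its left end in units of $u$. Values and depths are in units of $u^2$, and $B_\tau=14-6\sqrt{5+\tau}\in[1/4,1]$.

| Cell | End values | Vertex | Depth | Prescribed value |
|---|---|---|---|---|
| $[0,32]$ | $0,\ 0$ | $16$ | $256$ | $32$ |
| $[16,32]$ | $32,\ 0$ | $25$ | $49$ | $49$ |
| $[0,16]$ | $0,\ 32$ | $7$ | $49$ | $5$ |
| $[0,7]$ | $0,\ 5$ | $22/7$ | $(22/7)^2$ | $(22/7)^2$ |
| $[7,16]$ | $5,\ 32$ | $10$ | $4$ | $B_\tau$ |
| $[7,10]$ | $5,\ B_\tau$ | $7+\sqrt{5+\tau}$ | $\tau$ | $1/2$ |

Every row satisfies (9). No other cell in the trap has positive depth: rows 2, 4, and 6 have $H\ge t$, and the cell $[10,16]$ has $\sqrt{B_\tau}+\sqrt{32}>6$.

Call the cell in the last row the *slot* of the trap. Call the cells of positive depth that are not slots *ordinary*, whether or not they lie in a trap. The resulting tree of cells has three properties.

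- Depth decreases strictly from parent to child.
- The ordinary cells, their vertices, and their depths do not depend on the parameters $\tau$.
- There are infinitely many ordinary cells, since $[L/2,L]$ contains no trap. Only finitely many cells have depth above any given positive number.

List the ordinary cells by depth, $D_1\ge D_2\ge\cdots>0$. They can be split in this order, and the separation argument for (10) gives $D_k\le(L/k)^2$.

**Lemma 5.** *Let $(h_m)$ be nonnegative and put $\beta_m=(L/(8m))^2$.*

*(a) If $\sum_m\sqrt{h_m}\le L/4$, some scalar problem has an exact run with cost errors $\min\{h_m,\beta_m\}$ and surrogate errors at least $\beta_m+\min\{h_m,\beta_m\}$.*

*(b) If $\sum_m\sqrt{h_m}\le L/4096$, some scalar problem has an exact run whose cost error and surrogate error are at least $h_m$ whenever $h_m>\beta_m$.*

*Proof.* (a) Use Lemma 4 with $H_m=\min\{h_m,\beta_m\}$. At iteration $m$ there are $m+1$ cells. Their quantities $b-a-\sqrt A-\sqrt B$ sum to at least $L-2\sum_l\sqrt{h_l}\ge L/2$, so one of them is at least $L/(4m)$. By (8), that cell has positive depth $t$, and its quantity is at most $2\sqrt t$. Hence $t_m\ge\beta_m\ge H_m$, and (9) holds.

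(b) Let $\mathcal S=\{m:h_m>\beta_m\}$. Each $l\in\mathcal S$ with $l\le m$ has $\sqrt{h_l}>L/(8m)$, so there are at most $m/2$ such $l$.

For $m\in\mathcal S$, take a trap whose length $32u_m$ is $L$ times a power of two, with $32\sqrt{h_m}\le u_m<64\sqrt{h_m}$. The lengths sum to at most $L/2$. Placed consecutively from $0$ in nonincreasing order of length, the traps are dyadic intervals.

Assign the ordinary cells, in their listed order, to the iterations outside $\mathcal S$. Assign each $m\in\mathcal S$ the slot of its trap. If the next ordinary cell after iteration $m$ has index $k$, set the parameter of this trap to $\tau=D_k/u_m^2$. Since $k\ge m/2$,
$$
0<D_k\le(2L/m)^2=256\beta_m<256h_m\le u_m^2/4,
$$
so this choice is allowed.

The schedule contains every cell of positive depth, in nonincreasing order of depth. Parents thus precede children, and each scheduled cell is present and deepest when its turn comes. Lemma 4 applies. At $m\in\mathcal S$, the prescribed value is $u_m^2/2\ge h_m$. ☐

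### C. Short Steps Permitted by the Gap

**Lemma 6.** *Let $\gamma>0$ and $\theta\ge0$ satisfy $\gamma+\theta<L^2/4$. Let $(c_m)$ be a finite or infinite sequence in $[\theta,\gamma/16]$ with $\sum_mc_m\le L\sqrt\gamma/8$. Some scalar problem has a $\gamma$-run with cost error $\gamma+\theta$ and surrogate error at least $c_m$ at every index of the sequence.*

*Proof.* Put $P=\gamma+\theta$ and
$$
F(x)=\begin{cases}(x-L/2+\sqrt P)^2,&0\le x\le L/2,\\ P,&L/2\le x\le L.\end{cases}
$$
This is a scalar problem with minimum $0$. Its surrogate is exact on the left half. On a cell $[a,b]$ of the right half, it equals $P-(x-a)(b-x)$.

While some cell of the right half is longer than $2\sqrt P$, return the midpoint of a longest one. This is an exact step with surrogate error greater than $P\ge c_m$. The phase ends with cells of a common length $\ell\in(\sqrt P,2\sqrt P]$. From then on, $\check g^m=0$.

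Next, return a point $x$ in a longest cell $[a,b]$ of the right half with $(x-a)(b-x)=c_m$. Its surrogate value is $P-c_m\le\gamma$, so (1) holds.

It remains to check that such a point exists. The squared cell lengths in the right half sum to $L\ell/2$ at the start of this phase, and each step lowers the sum by $2c_m$. The sum therefore stays above $L\ell/4$. Some cell is thus longer than $\ell/2$, and on it $(x-a)(b-x)$ takes every value in $[0,\gamma/16]$. If the sequence ends, continue with exact steps. ☐

### D. Sharpness of the Upper Bound

We now state the converse of Theorem 3.

**Theorem 7.** *Let $\lambda>0$ and $\gamma\ge0$. Let $(h_m)$ and $(c_m)$ be nonnegative sequences with*
$$
\sum_m\sqrt{h_m}\le\lambda,\qquad\sum_mc_m\le\min\{\lambda\sqrt\gamma,\ \lambda^2\}.
$$
*There are a four-unit ELDP with $\Lambda\le10^5\lambda$ and a $\gamma$-run such that, for every $m$,*
$$
\delta^m\ge\frac{\lambda^2}{m^2}+h_m+c_m\qquad\text{and}\qquad f(p^m)-\check f\ge h_m.
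$$

*Proof.* Let $\gamma'=\min\{\gamma,\lambda^2\}$, so that $\sum_mc_m\le\lambda\sqrt{\gamma'}$. Whenever $c_m>\gamma'/16$, add $c_m$ to $h_m$ and reset $c_m$ to zero. The moved terms satisfy $\sqrt{c_m}\le4c_m/\sqrt{\gamma'}$, so now $\sum_m\sqrt{h_m}\le5\lambda$.

Take $L=20480\lambda$. Combine the two scalar problems of Lemma 5 with that of Lemma 6, using the gap $\gamma'$ and $\theta=0$. If $\gamma=0$, all $c_m$ vanish, and the third problem may be a copy of the first.

The first two problems give a cost error of at least $h_m$ and a surrogate error of at least $\beta_m+h_m$, where $\beta_m\ge\lambda^2/m^2$. The third adds at least $c_m$ to the surrogate error. The total gap is at most $\gamma$, and $\Lambda\le3\sqrt2L<10^5\lambda$. ☐

For example, an exact run with $\delta^{2^j}\ge j^{-\alpha}$ for all $j\ge1$ exists if and only if $\alpha>2$. With any positive gap, the condition becomes $\alpha>1$.

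The next result quantifies the finite termination in [1, Corollary 4].

**Corollary 8.** *Let $\delta_{\rm tol}>0$, $\gamma\ge0$, and $\epsilon=\gamma+\delta_{\rm tol}$.*

*(a) Every $\gamma$-run has at most $200\Lambda\sqrt\epsilon/\delta_{\rm tol}$ iterations with $\delta^m\ge\delta_{\rm tol}$.*

*(b) If $\lambda>\sqrt{8\epsilon}$, some two-unit ELDP with $\Lambda\le\lambda$ has a $\gamma$-run whose first $M=\lfloor\lambda\sqrt\epsilon/(200\delta_{\rm tol})\rfloor$ iterates all cost $\check f+\epsilon$.*

*Proof.* (a) Let $\eta=\max\{4\gamma,\delta_{\rm tol}\}$. By (7), at most $152\Lambda/\sqrt{\delta_{\rm tol}}$ indices have $\eta_m\ge\eta$. By Lemma 2, at most $18\Lambda\sqrt\eta/\delta_{\rm tol}$ of the others have $\rho_m\ge\delta_{\rm tol}/2$, and at most $3\Lambda/\sqrt{\delta_{\rm tol}}$ have $h_m\ge\delta_{\rm tol}/2$. Since $\eta\le4\epsilon$, the total is at most $191\Lambda\sqrt\epsilon/\delta_{\rm tol}$.

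(b) Take $L=\lambda/\sqrt2$. If $\delta_{\rm tol}\le\gamma/16$, apply Lemma 6 with $\theta=c_1=\dots=c_M=\delta_{\rm tol}$. Otherwise $\epsilon<17\delta_{\rm tol}$, so $M\le L/(8\sqrt\epsilon)$. Apply Lemma 5(a) with $h_m=\epsilon$ for $m\le M$ and $h_m=0$ afterwards, noting that $\epsilon\le\beta_m$ for $m\le M$. ☐

By (2), APQUA does not stop during these $M$ iterations. A different stopping test would not help, because none of these iterates meets the guarantee $f(p)<\check f+\gamma+\delta_{\rm tol}$.

Theorem 7 lets the run choose among tied minimizers. The following result does not depend on how ties are broken.

**Corollary 9.** *For every positive sequence $r_m\to0$, there is a two-unit ELDP on which every exact run started from the kink points and their midpoints satisfies*
$$
\limsup_{m\to\infty}\frac{f(p^m)-\check f}{r_m}=\infty.
$$

*Proof.* Take $L=1$ and the traps $[2^{-j-1},2^{-j}]$, $j\ge1$, so that $u_j=2^{-j-6}$. Choose $T_j\ge j$ such that $r_m\le u_j^2/(2j)$ for all $m>T_j$. Choose $\tau_j\in(0,1/4]$ with $\tau_ju_j^2<D_{T_j}$. Splitting the cells in nonincreasing order of depth defines a scalar problem by Lemma 4.

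Every exact run on this problem splits the same cells in nonincreasing order of depth. It reaches slot $j$ at some iteration $m>T_j$, where its cost error is $u_j^2/2\ge jr_m$. ☐

## V. Rectified-Sine Instances

The VPE terms of Section IV were designed for the proofs. We now show that short steps and late errors also occur with the usual model.

### A. Case 1: Any System, with a Positive Gap

**Proposition 10.** *Let all $v_i$ be rectified sines with $d_i,e_i>0$, let the feasible set contain more than one point, and let $\gamma>0$. There exist $\kappa>0$ and a finite initial part of a $\gamma$-run, with positive surrogate errors, such that every nonnegative sequence with sum at most $\kappa$ is the sequence of surrogate errors of some continuation.*

*Proof.* The feasible points with some coordinate off the knots are dense in the feasible set. By strict concavity, they have positive surrogate error. Return such points with $g^m(p^m)\le\check g^m+\gamma/4$. Then $\check f-\check g^m\le\delta^m+\gamma/4$, which is eventually at most $\gamma/2$. From then on, every feasible $p$ with $f(p)\le\check f+\gamma/2$ satisfies (1) at every iteration.

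These points include a segment $p(s)$, $0\le s\le1$, along which some coordinate $p_i(s)$ increases strictly within the interior of one current cell $[a,b]$. Return $p(0)$ to complete the initial part. The continuation moves forward along the segment.

Suppose that $p(s)$ was returned last. The surrogate error at $p(s')$ is continuous in $s'\ge s$ and vanishes at $s'=s$. Fix $y\in(p_i(1),b)$ and put $x=p_i(s')$. By (4) and concavity, this error is at least
$$
\big(x-p_i(s)\big)\,\frac{b-x}{b-a}\,\big(\sigma(x,y)-\sigma(x,b)\big)\ \ge\ \kappa(s'-s).
$$
Here $\kappa>0$ is independent of $s$ and $s'$, by strict concavity and compactness. A prescribed error $c$ can thus be obtained by increasing $s$ by at most $c/\kappa$. ☐

Together with $\sum_m\delta^m\le\Lambda^2$, this shows that the worst-case iteration count on each such instance is $\Theta(1/\delta_{\rm tol})$ as $\delta_{\rm tol}\to0$ with $\gamma$ fixed. This includes the 3-, 13-, and 40-unit systems of [1]. The statement concerns what (1) permits, and a particular solver may behave much better.

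### B. Case 2: A 2-Unit System with Exact Solves

Let both units have range $[0,\pi]$ and initial knots $0,\pi/2,\pi$, and let $p_D=\pi$. For $0\le\zeta\le1/(2\pi)$, take the costs
$$
\tfrac12(p_1-\tfrac\pi2+\zeta)^2+\tfrac12|\sin p_1|\qquad\text{and}\qquad\tfrac12(p_2-\tfrac\pi2-\zeta)^2+\tfrac12|\sin p_2|.
$$
With $y=p_1-\pi/2$, the total cost is $(y+\zeta)^2+\cos y$, which is smooth and strongly convex. Even this compact family admits no uniform rate for the cost error.

**Proposition 11.** *For every $M$, there is a $\zeta$ for which every exact run has $f(p^m)-\check f>0.08$ at some iteration $m>M$.*

*Proof.* The knots of the two units mirror each other, so the surrogate is $(y+\zeta)^2$ plus an interpolant of $\cos y$. On the initial cell $0\le y\le\pi/2$, its minimum is $1-1/\pi^2+2\zeta/\pi$, attained only at $y_\zeta=1/\pi-\zeta$.

Let $t(\zeta)$ be $\check f$ minus this minimum. Then $t(0)=1/\pi^2$, while $t(1/(2\pi))<0$ because $\check f\le\cos\zeta$. Let $\zeta^*$ be the first zero of the continuous function $t$.

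For $\zeta>0$, the true minimizer $y^*$ lies in $(-\pi/2,0)$. For every finite set of knots, the surrogate falls strictly below $\check f$ on $[-\pi/2,0]$. If $y^*$ is not a knot, it does so at $y^*$. If $y^*$ is a knot, the right derivative of the surrogate there is negative. The minimum on this half depends continuously on $\zeta$ and on the knots, also when knots coincide. By compactness, it is at most $\check f-\theta_M$ for some $\theta_M>0$, uniformly over $\zeta\in[\zeta^*/2,\zeta^*]$ and over all sets of at most $M$ added knots.

Choose $\zeta$ in this range with $0<t(\zeta)<\min\{\theta_M,0.008\}$. The first $M$ iterates then lie in the left half. Since $\check g^m\to\check f$ by (7), the right cell is eventually split, necessarily at $y_\zeta$. As $1/(2\pi)\le y_\zeta\le1/\pi$, the cost error at that iteration is
$$
\cos y_\zeta-1+\frac{2y_\zeta}\pi-t(\zeta)\ \ge\ \frac{7}{8\pi^2}-0.008\ >\ 0.08.\qquad\text{☐}
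$$

## VI. Conclusion

For the VPE class of [1], Theorems 3 and 7 characterize the sequences that can bound the surrogate errors of APQUA from below, up to a factor depending only on the number of units.

Two consequences concern the use of the algorithm. A gap $\gamma\le\delta_{\rm tol}$, as in the experiments of [1], costs only a constant factor in the worst-case number of iterations. For small tolerances, a larger gap costs a factor of order $\sqrt{\gamma/\delta_{\rm tol}}$. In addition, a run that is interrupted should report its best iterate, whose cost error is $O(\Lambda^2/m^2+\gamma)$ by Corollary 8(a) and (2). No such bound holds for the current iterate.

We have not determined whether the factor $n$ in Theorem 3 is necessary. The sharp joint dependence on $\gamma$ and $\delta_{\rm tol}$ for a fixed number of rectified-sine units also remains open.

## References

[1] P.-A. Absil, B. Sluysmans, and N. Stevens, "MIQP-based algorithm for the global solution of economic dispatch problems with valve-point effects," in *Proc. Power Systems Computation Conference*, 2018.

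[2] M. Azzam, S. E. Selvan, A. Lefèvre, and P.-A. Absil, "Mixed integer programming to globally minimize the economic load dispatch problem with valve-point effect," 2014, arXiv:1407.4261.

[3] C. D'Ambrosio, J. Lee, and A. Wächter, "An algorithmic framework for MINLP with separable non-convexity," in *Mixed Integer Nonlinear Programming*. Springer, 2012, pp. 315–347.

[4] J. P. Pedroso, M. Kubo, and A. Viana, "Unit commitment with valve-point loading effect," 2014, arXiv:1404.4944.

[5] L. Van Hoorebeeck, P.-A. Absil, and A. Papavasiliou, "Global solution of economic dispatch with valve point effects and transmission constraints," *Electric Power Systems Research*, vol. 189, 106786, 2020.

[6] L. Van Hoorebeeck, P.-A. Absil, and A. Papavasiliou, "Solving non-convex economic dispatch with valve-point effects and losses with guaranteed accuracy," *International Journal of Electrical Power & Energy Systems*, vol. 134, 107143, 2022.

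[7] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, pp. 337–361, 1992.

[8] C. Bouttier, T. Cesari, M. Ducoffe, and S. Gerchinovitz, "Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization," 2020, arXiv:2002.02390.

[9] K. Gokcesu and H. Gokcesu, "Cumulative regret analysis of the Piyavskii–Shubert algorithm and its variants for global optimization," in *Proc. AAAI Conference on Artificial Intelligence*, 2024.

[10] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM Journal on Matrix Analysis and Applications*, vol. 17, no. 3, pp. 465–469, 1996.

[11] D. C. Walters and G. B. Sheblé, "Genetic algorithm solution of economic dispatch with valve point loading," *IEEE Transactions on Power Systems*, vol. 8, no. 3, pp. 1325–1332, 1993.
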